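\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Anticipation Measures and the Semimartingale Property of Neutral Backward Stochastic Functional Differential Equations}
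\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neutral backward stochastic equations whose neutral term is the conditional average of a contraction $g$ of the future solution against a probability measure $\lambda$. We ask for which $\lambda$ the solution is a semimartingale for every $g$, every Lipschitz driver and every square integrable It\^{o} terminal process. If $g$ may be $\frac12$-H\"older in time, this holds exactly when the least decreasing majorant of $|\hat\lambda|$ is square integrable. If $g$ does not depend on time, it is still necessary that $\lambda$ be absolutely continuous and that $\hat\lambda(\theta)=O(|\theta|^{-1/2})$. For scalar equations with time-independent $g$ and a piecewise monotone density, the exact condition is $\lambda(I)\le C|I|^{1/2}$ for all intervals $I$.
\end{abstract}

\textbf{Keywords}: Neutral backward stochastic functional differential equations, anticipation, semimartingale, quasimartingale, Fourier decay, square function

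\textbf{Mathematical Subject Classification (2020)}: 60H10, 60H20, 60G48, 42B25

\section{Introduction}

Two constants $T,\delta>0$ are fixed, and $S:=T+\delta$. We work on a complete probability space $(\Omega,\sF,\bP)$ with a $d$-dimensional Brownian motion $W$. Its augmented filtration is $\bF=\{\sF_t\}$, with $\sF_t:=\sF_0$ for $t<0$, and $E_t$ stands for $E[\,\cdot\,|\sF_t]$.

Wei \cite{Wei1} introduced the neutral backward stochastic functional differential equation (NBSFDE)
\begin{equation}\label{equ}
\left\{
\begin{aligned}
&-d\big[Y(t)-G(t,Y_t)\big]=f(t,Y_t,Z_t)\,dt-Z(t)\,dW(t),&&t\in[0,T];\\
&Y(t)=\xi(t),\quad Z(t)=\zeta(t),&&t\in[T,S],
\end{aligned}
\right.
\end{equation}
where $Y$ takes values in $\bR^n$ and $(Y_t,Z_t)$ is the segment of $(Y,Z)$ over $[t,t+\delta]$. We consider neutral terms of the form
\begin{equation}\label{G}
G(t,Y_t)=E_t\int_{[0,\delta]}g(t+r,Y(t+r))\,\lambda(dr).
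\end{equation}
Here $g$ is a deterministic contraction in $y$, and $\lambda$ is a probability measure, which we call the anticipation measure. The driver $f$ is Lipschitz and $\xi$ is a square integrable It\^{o} process.

For $g=0$, equation \eqref{equ} covers the equations of Pardoux and Peng \cite{PP} and anticipated equations of the type of Peng and Yang \cite{PY}. Then $Y$ is an It\^{o} process by definition. For $g\ne0$, the equation only says this of $Y-G$, and Wei \cite[Remark 2.4(ii)]{Wei1} leaves open whether $Y$ is a semimartingale. The corresponding difficulty for forward equations led to the Volterra type adjoint equation of \cite{Wei2}. For backward stochastic Volterra equations, Agram \cite{Ag} obtained the semimartingale property in some cases with smooth coefficients.

Two effects compete in \eqref{G}. A Lipschitz function of a real semimartingale is a Dirichlet process (Lowther \cite{Lo}), but a function of Brownian motion is a semimartingale only if it is a difference of convex functions (\c{C}inlar, Jacod, Protter and Sharpe \cite{CJPS}). On the other hand, the average against $\lambda$ has a smoothing effect. We therefore ask: \emph{how spread out must $\lambda$ be so that $Y$ is a semimartingale for all $g$ and all data?} Kernel criteria of this kind are known for linear moving averages of a fixed noise; see Knight \cite{Kn} and Basse-O'Connor and Rosi\'nski \cite{BR}. They do not apply here, since $\lambda$ acts on a nonsmooth function of the unknown future. We know of no earlier criterion for NBSFDEs.

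Put $\hat\lambda(\theta):=\int e^{-i\theta r}\lambda(dr)$ and $\lambda^*(\theta):=\sup_{|\eta|\ge\theta}|\hat\lambda(\eta)|$. We prove three results.

\begin{itemize}
\item If $g$ may be $\frac12$-H\"older in time, then in any dimension all solutions are semimartingales if and only if $\int_0^\infty\lambda^*(\theta)^2\,d\theta<\infty$ (Theorem \ref{time}).

\item Suppose that $\lambda$ has a nonzero singular part, or that $|\theta|^{1/2}|\hat\lambda(\theta)|$ is unbounded. Then there is a scalar equation with a time-independent $g\in C^1$, with $f=0$ and with a bounded martingale $\xi$, whose solution is not a semimartingale (Lemma \ref{conseq} and Theorem \ref{counter}). This applies to every point mass.

\item Let $n=1$, let $g$ be independent of time, and let $\lambda$ have a piecewise monotone density. Then all solutions are semimartingales if and only if $\lambda(I)\le C|I|^{1/2}$ for all intervals $I$ (Theorem \ref{main}).
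\end{itemize}

For example, take $n=1$ and $\lambda(dr)=c\,r^{-\alpha}dr$ on $(0,\delta]$, with $0\le\alpha<1$. The condition is $\alpha<\frac12$ for time-dependent $g$, and $\alpha\le\frac12$ for time-independent $g$. The critical case is the main difficulty of the paper. It cannot follow from the time regularity of $g(Y)$ alone, and it is proved without any boundedness or nondegeneracy of $Z$.

Section 2 contains the assumptions, well-posedness and a first estimate. Section 3 treats time-dependent $g$. The counterexamples are built in Section 4, and Section 5 settles the critical case.

\section{Existence, Uniqueness and a First Estimate}

In this section we fix the setting and estimate the increments of the solution.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_p$ for that of $L^p(\bR)$. The space $\sL^2_\bF$ consists of the progressively measurable processes that are square integrable on the time interval in question. An \emph{It\^{o} process} has a square integrable initial value, and drift and diffusion coefficient in $\sL^2_\bF$. Let $\sH$ be the set of pairs $(y,z)$ on $[0,S]$ such that $y$ is adapted and continuous in $L^2(\Omega)$, and $z\in\sL^2_\bF$.

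We use progressively measurable versions of adapted processes. A process is called a semimartingale, or an It\^{o} process, if it has a modification which is one. The constant $C$ may depend on the data and may change from line to line.

Our assumptions are the following.

$(H1)$ There are $\kappa\in(0,1)$ and $L>0$ such that $g:[0,S]\times\bR^n\to\bR^n$ satisfies
$$|g(t,y)-g(s,\bar y)|\le\kappa|y-\bar y|+L|t-s|^{1/2}.$$

$(H2)$ For $(y,z)\in\sH$, the process $f(t,y_t,z_t)$ is in $\sL^2_\bF$. There are probability measures $\lambda_2,\lambda_3$ on $[0,\delta]$ such that, for $(y,z),(\bar y,\bar z)\in\sH$ and a.e. $t\in[0,T]$,
$$\|f(t,y_t,z_t)-f(t,\bar y_t,\bar z_t)\|^2\le L\!\int\!\|(y-\bar y)(t+r)\|^2\lambda_2(dr)+L\!\int\!\|(z-\bar z)(t+r)\|^2\lambda_3(dr).$$

$(H3)$ $\xi$ is an It\^{o} process on $[T,S]$, and $\zeta\in\sL^2_\bF$.

\begin{defn}
A solution of \eqref{equ}--\eqref{G} is a pair $(Y,Z)\in\sH$ that satisfies the terminal conditions and, for each $t\in[0,T]$, the integrated equation almost surely. We call $g$ \emph{autonomous} if it does not depend on $t$.
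\end{defn}

The next proposition uses the iteration of \cite{Wei1}. We include the proof because our norm is different and the iteration is needed later.

\begin{prop}\label{exist}
Under $(H1)$--$(H3)$ there is a unique solution.
\end{prop}

\begin{proof}
Take $(y,z)\in\sH$ equal to $(\xi,\zeta)$ on $[T,S]$. Let $(\bar Y,Z)$ solve the backward equation with terminal value $\xi(T)-G(T,\xi_T)$ and the given driver $f(t,y_t,z_t)$. Set $Y(t):=\bar Y(t)+G(t,y_t)$ on $[0,T]$, and $(Y,Z):=(\xi,\zeta)$ on $[T,S]$. Then $(Y,Z)\in\sH$.

For two inputs, denote differences by a tilde and put
$$a:=\sup_te^{\beta t/2}\|\tilde y(t)\|,\qquad b^2:=\int_0^T e^{\beta t}\|\tilde z(t)\|^2dt.$$
We have $e^{\beta t/2}\|\tilde G(t)\|\le\kappa a$. It\^{o}'s formula and $(H2)$ give
$$e^{\beta t}\|\tilde Y(t)-\tilde G(t)\|^2+\int_t^Te^{\beta s}\|\tilde Z(s)\|^2ds\le\frac L\beta\,(Ta^2+b^2).$$
So $(y,z)\mapsto(Y,Z)$ is a contraction for the distance $a+b$ when $\beta$ is large.
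\end{proof}

For a process $V$ indexed by $\bR$, put
$$\Delta_hV(t):=V(t+h)-V(t),\qquad \lambda\star V(t):=\int V(t+r)\,\lambda(dr),\qquad \la V\ra:=E\int_\bR V(t)\,dt.$$
Inside $\la\cdot\ra$, the letter $t$ is always the variable of integration. Let $\hat V$ be the Fourier transform in time. If $\la|V|^2\ra<\infty$, Plancherel's theorem gives
\begin{equation}\label{dyadic}
\int_{2^j\le|\theta|<2^{j+1}}\|\hat V(\theta)\|^2d\theta\le C\la|\Delta_{2^{-j}}V|^2\ra,\qquad j\ge0.
\end{equation}

Given a solution, extend $Y$ to $\bR$ by $Y(0)$ on the left and $Y(S)$ on the right. Define
$$X(t):=g(t,Y(t))\bI_{[0,S]}(t),\qquad\Phi:=\lambda\star X,\qquad\bar\Phi(t):=\Phi((t\vee0)\wedge T),$$
and $\bar Y(t):=Y(t)-E_t\bar\Phi(t)$. All these processes are bounded in $L^2(\Omega)$. The process $\bar Y$ is an It\^{o} process on $[0,T]$ by the equation, and on $[T,S]$ by $(H3)$. It is constant on either side of $[0,S]$. Hence
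\begin{equation}\label{Ybar}
\la|\Delta_h\bar Y|^2\ra\le Ch,\qquad\la|E_t\Delta_h\bar Y|^2\ra\le Ch^2,\qquad0<h\le1.
\end{equation}

\begin{lem}\label{first}
Assume $(H1)$--$(H3)$, $\lambda(dr)=k(r)\,dr$ and $|\hat\lambda(\theta)|\le C|\theta|^{-1/2}$. Then, for $0<h\le1$ and every decomposition $k=k_1+k_2$,
$$\la|\Delta_hY|^2\ra+\la|\Delta_hX|^2\ra\le C\big(h+h\|k_1\|_2^2+\|k_2\|_1^2\big).$$
\end{lem}

\begin{proof}
Time intervals of length $h$ contribute $O(h)$, and $E_t\bar\Phi(t)$ is a martingale for $t\ge T$. By \eqref{Ybar} and $(H1)$, it is therefore enough to estimate, on $[0,T-h]$, the two terms in
$$E_{t+h}\Phi(t+h)-E_t\Phi(t)=E_{t+h}\Delta_h\Phi(t)+(E_{t+h}-E_t)\Phi(t).$$
Since $|e^{i\theta h}-1|^2|\hat\lambda(\theta)|^2\le Ch$, we have $\la|\Delta_h\Phi|^2\ra\le Ch$. Next,
$$\|(E_{t+h}-E_t)\Phi(t)\|^2\le2\|k_1\|_2^2\int_0^S\|(E_{t+h}-E_t)X(u)\|^2du+C\|k_2\|_1^2.$$
The integrand is the increment over $[t,t+h]$ of the nondecreasing function $t\mapsto\|E_tX(u)\|^2$. So its integral in $t$ is at most $h\|X(u)\|^2$.
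\end{proof}

\section{Time-Dependent Neutral Terms}

In this section we find the exact condition on $\lambda$ for the whole class $(H1)$. The necessity part uses lacunary series, a classical tool for multipliers of Lipschitz classes; see \cite{Mi} for related multiplier theorems. Function spaces defined by decreasing majorants go back to Beurling \cite{Be}.

\begin{thm}\label{time}
For any $n\ge1$, the following are equivalent.

(i) $\int_0^\infty\lambda^*(\theta)^2\,d\theta<\infty$.

(ii) For all data satisfying $(H1)$--$(H3)$, $Y$ is an It\^{o} process on $[0,T]$.

(iii) For all data satisfying $(H1)$--$(H3)$, $Y$ is a semimartingale on $[0,T]$.
\end{thm}

\begin{proof}
Condition (i) is equivalent to $\sum_{j\ge0}2^j\lambda^*(2^j)^2<\infty$, and (ii) clearly implies (iii).

\textbf{Step 1}. Assume (i). Then $\lambda$ has a density $k\in L^2$, and $\theta\lambda^*(\theta)^2\le C$. Lemma \ref{first} with $k_2=0$ gives $\la|\Delta_hX|^2\ra\le Ch$. By \eqref{dyadic},
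$$\int\theta^2\|\hat\Phi(\theta)\|^2d\theta=\int\theta^2|\hat\lambda(\theta)|^2\|\hat X(\theta)\|^2d\theta\le C+C\sum_{j\ge0}2^j\lambda^*(2^j)^2<\infty.$$
Thus $\Phi$ has a time derivative with $\la|\Phi'|^2\ra<\infty$. Put $b(s):=E_s\Phi'(s)$. For $t\in[0,T]$,
$$E_t\Phi(t)=E_t\Big[\Phi(T)-\int_0^Tb(s)\,ds\Big]+\int_0^tb(s)\,ds.$$
This is an It\^{o} process, and (ii) follows.

\textbf{Step 2}. Assume (iii). Adding zero components if necessary, we may suppose $n=1$. Take $f=0$, $\xi=0$, $\zeta=0$ and $g(t,y)=\gamma(t)$, with $\gamma\in C^{1/2}[0,S]$. Then $Y(t)=\lambda\star\gamma(t)-\lambda\star\gamma(T)$. A deterministic semimartingale has finite variation \cite[I.4.28]{JS}. By the closed graph theorem, $\gamma\mapsto\lambda\star\gamma$ is bounded from $C^{1/2}[0,S]$ to $BV[0,T]$. The same then holds for complex $\gamma$.

Let $\theta_j$ maximize $|\hat\lambda|$ on $[2^j,2^{j+1}]$. The functions $\sum_{j=0}^m\pm\theta_j^{-1/2}e^{i\theta_jt}$ are bounded in $C^{1/2}$, uniformly in $m$ and in the signs, because $\sum_j\theta_j^{-1/2}\min(2,\theta_jh)\le C\sqrt h$. Hence
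$$\int_0^T\Big|\sum_{j=0}^m\pm\theta_j^{1/2}\hat\lambda(-\theta_j)e^{i\theta_jt}\Big|\,dt\le C.$$
Averaging over the signs and using Khintchine's inequality, we get $\sum_j2^j|\hat\lambda(\theta_j)|^2<\infty$. Since $\lambda^*(2^j)^2\le\sum_{i\ge j}|\hat\lambda(\theta_i)|^2$, this gives (i).
\end{proof}

A density $k$ is \emph{piecewise monotone} if finitely many points cut $(0,\delta)$ into open intervals on which $k$ is monotone. It may be unbounded near the ends of these intervals. The \emph{pieces} of $k$ are its restrictions to these intervals, extended by zero. After a translation, each piece $k_0$ vanishes on one side of $0$ and is a nonincreasing function of $|u|$ on the other side. Therefore
\begin{equation}\label{piece}
\|k_0(\cdot-h)-k_0\|_1=2\int_{|u|\le|h|}k_0(u)\,du,\qquad|\hat k_0(\theta)|\le\int_{|u|\le\pi/|\theta|}k_0(u)\,du.
\end{equation}
The second formula follows from the first with $h=\pi/|\theta|$.

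\begin{cor}\label{L2}
If $\lambda$ has a piecewise monotone density $k$, the conditions of Theorem \ref{time} hold if and only if $k\in L^2$.
\end{cor}

\begin{proof}
Necessity follows from Plancherel's theorem. Sufficiency follows from \eqref{piece} and Hardy's inequality.
\end{proof}

\section{A Necessary Condition for Autonomous Neutral Terms}

The examples in Section 3 put the roughness into the time dependence of $g$. In this section we show that an autonomous equation can create roughness from a martingale.

For a bounded open interval $I$, let $\sA_N(I)$ be the family of unions of at most $N$ intervals $[\alpha,\beta)$ whose closures lie in $I$. For an open set $U$, write
$$\Var(F;U):=\sup\Big\{-\int\phi'F\,dt:\ \phi\in C_c^1(U),\ |\phi|\le1\Big\}.$$
We always have $\Var(\lambda\star\bI_A;\bR)\le2N$ for $A\in\sA_N(I)$. Consider the following square-root bound.

$(H4)$ There is $C>0$ such that $\Var(\lambda\star\bI_A;\bR)\le C\sqrt N$ for all $N\ge1$ and $A\in\sA_N((0,1))$.

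\begin{lem}\label{conseq}
Under $(H4)$, the measure $\lambda$ is absolutely continuous, $|\hat\lambda(\theta)|\le C|\theta|^{-1/2}$, and $\lambda(I)\le C|I|^{1/2}$ for all intervals $I$.
\end{lem}

\begin{proof}
Let $\lambda^x$ be the image of $\lambda$ under $r\mapsto x-r$. If $A$ has components $[\alpha_i,\beta_i)$, the derivative of $\lambda\star\bI_A$ is $\sum_i(\lambda^{\alpha_i}-\lambda^{\beta_i})$.

Let the singular part $\lambda_s$ be carried by the null set $B$. By Fubini's theorem, $\lambda_s(B+x)=0$ for a.e. $x$. So, for almost every choice of $2N$ endpoints $x$, the measures $\lambda_s^x$ are mutually singular. Then $2N\lambda_s(\bR)\le C\sqrt N$ for all $N$, and $\lambda_s=0$.

For large $|\theta|$, take $N=\lceil|\theta|/10\rceil$ intervals of length $\pi/|\theta|$, separated by gaps of the same length. The Fourier transform of the derivative has modulus $2N|\hat\lambda(\theta)|$ at $\theta$. This gives the second assertion. The third follows from the Fej\'er kernel bound $\lambda(I)\le C|I|\int_{|\theta|\le1/|I|}|\hat\lambda(\theta)|\,d\theta$.
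\end{proof}

\begin{thm}\label{counter}
Suppose that $(H4)$ fails. Let $n=1$ and $\kappa\in(0,1)$. There are a bounded $g\in C^1(\bR)$ with $|g'|\le\kappa$, and a bounded martingale $\xi$, such that the solution $Y$ with $f=0$ and $\zeta=0$ is not a semimartingale on $[0,T]$.
\end{thm}

\begin{proof}
The idea is to use a random walk with steps $\pm\eps$, whose parity is deterministic. It encodes $\eps\bI_A$ at the cost of a variance of only $2N\eps^2$.

\textbf{Step 1}. We localize the failure of $(H4)$. Put
$$v(I,r,N):=\sup_{A\in\sA_N(I)}\Var(\lambda\star\bI_A;I-r).$$
This depends on $I$ only through its length. We claim that there is $r_0\in[0,\delta]$ such that
\begin{equation}\label{bad}
\sup_N\,v(I,r_0,N)/\sqrt N=\infty\quad\text{for every bounded open interval }I.
\end{equation}
Otherwise each $r$ has an interval $I_r=(-\eta_r,\eta_r)$ for which the supremum is finite. Finitely many sets $I_r-r$ cover $[-\delta,0]$. They also cover $[-\delta,\eta]$ for some $\eta>0$ smaller than the corresponding $\eta_r$. If $A\subset[0,\eta]$, then $\lambda\star\bI_A$ vanishes outside $[-\delta,\eta]$, so the square-root bound holds for such $A$. Cutting $(0,1)$ into intervals of length at most $\eta$ gives $(H4)$, a contradiction.

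Choose $s_1<s_2<\cdots$ with limit $s_\infty$. We place $[s_1,s_\infty]$ in $(0,T)$ if $r_0=0$, and in $(T\vee r_0,T+r_0)$ if $r_0>0$. Put $I_j:=(s_j,s_{j+1})$. In both cases $U_j:=I_j-r_0\subset(0,T)$.

\textbf{Step 2}. We choose parameters by induction. Set $a_j:=\kappa2^{-j}/16$, $\eps_0:=1$ and $\phi_0:=0$. At stage $j\ge1$, put $\Lambda_j:=1+\sum_{1\le i<j}2N_i\eps_i$ and take $\rho_j>0$ with
$$\rho_j\le\frac{\eps_{j-1}}{100j},\qquad\rho_j\|\phi_{j-1}'\|_1\le1.$$
By \eqref{bad}, there is $N_j$ such that $v_j:=v(I_j,r_0,N_j)\ge2j\Lambda_j\sqrt{N_j}/(a_j\rho_j)$. Let $\eps_j$ be the largest integer power of $2$ not exceeding $\rho_j/\sqrt{N_j}$, and let $c_j:=a_j\eps_j$. Choose $A_j\in\sA_{N_j}(I_j)$ and $\phi_j\in C_c^1(U_j)$, with $|\phi_j|\le1$, that realize at least half of $v_j$. Thus
\begin{equation}\label{signal}
c_jv_j\ge j\Lambda_j,\qquad-\int\phi_j'\,(\lambda\star\bI_{A_j})\,dt\ge v_j/2.
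\end{equation}
To each endpoint $e$ of a component of $A_j$, attach the interval $[e-\eta_j,e)$. Take $\eta_j>0$ so small that these intervals are disjoint and lie in $I_j$, and that their union $B_j$ satisfies $|B_j|\,\|\phi_j'\|_\infty\le1$.

\textbf{Step 3}. We construct the data. Let $M$ start from $0$ and move only on the attached intervals. If $e\le\tau_j$, its increment from $e-\eta_j$ to $t\in[e-\eta_j,e]$ is
$$\eps_jE_t\big[\sgn\big(W^1(e)-W^1(e-\eta_j)\big)\big].$$
If $e>\tau_j$, it does not move there. Here $\tau_j$ is the first right endpoint $\beta$ of a component of $A_j$ with $|M(\beta)-M(s_j)|\ge\eps_{j-1}/10$, and $\tau_j:=\infty$ if there is none.

On $I_j$ we have $|M-M(s_j)|\le\eps_{j-1}/10+2\eps_j\le0.12\,\eps_{j-1}$. Summing these bounds, and using Kolmogorov's inequality, we get
\begin{equation}\label{walk}
|M(u)-M(s_j)|\le\frac{\eps_{j-1}}8\quad(u\ge s_j),\qquad\bP(\tau_j<\infty)\le\frac{200N_j\eps_j^2}{\eps_{j-1}^2}\le j^{-2}.
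\end{equation}
So $M$ is a bounded continuous martingale, constant after $s_\infty$. Each $I_j$ contains an even number of steps. Hence $M(s_j)$ and $M(s_{j+1})$ belong to $2\eps_j\bZ$. For $u\in I_j\setminus B_j$, the number $M(u)/\eps_j$ is an integer, and it is odd exactly when $u\in A_j$ and $u<\tau_j$.

Let $\chi:\bR\to[0,1]$ be smooth and $2$-periodic, with $|\chi'|\le4$. We require $\chi=0$ within distance $\frac13$ of the even integers, and $\chi=1$ within distance $\frac13$ of the odd ones. Define
$$g(y):=\sum_{j\ge1}c_j\chi(y/\eps_j),\qquad\xi:=M\ \text{ on }[T,S].$$
Then $g$ is bounded and of class $C^1$, with $|g'|\le\kappa$.

Let $u\ge s_j$ and $|z|\le\eps_j/8$. By \eqref{walk}, the terms of index $i<j$ vanish at $M(u)+z$. So does the $j$th term if $u\ge s_{j+1}$. Therefore
\begin{equation}\label{plateau}
\begin{gathered}
0\le g(M(u)+z)\le\eps_j/16,\\
\big|g(M(u)+z)-c_j\bI_{A_j}(u)\bI_{\{u<\tau_j\}}\big|\le\bI_{B_j}(u)+\eps_{j+1}.
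\end{gathered}
\end{equation}

The solution satisfies
\begin{equation}\label{close}
|Y(u)-M(u)|\le\eps_j/8\qquad\text{for }u\in[s_j,S].
\end{equation}
This is trivial if $r_0>0$, since then $s_j>T$. If $r_0=0$, then \eqref{plateau} gives $g(M(s_\infty))=0$, and the equation becomes $Y(t)=M(t)+G(t,Y_t)$. By the first line of \eqref{plateau}, the iteration of Proposition \ref{exist}, started from $M$, preserves \eqref{close}.

\textbf{Step 4}. Suppose that $Y$ is a semimartingale on $[0,T]$. Then so is $G(t):=E_t[\lambda\star X(t)]$. Since $|\phi_j|\le1$, the variables
$$\mathcal I_j:=\int\phi_j\,dG=-\int\phi_j'(t)\,E_t[\lambda\star X(t)]\,dt$$
are bounded in probability. By \eqref{plateau} and \eqref{close}, on $[0,S]$ we have
$$X=c_j\bI_{A_j}+R+X\bI_{[0,s_j)}-c_j\bI_{A_j\cap[\tau_j,\infty)},\qquad|R|\le\bI_{B_j}+\eps_{j+1}.$$
We estimate the four contributions to $\mathcal I_j$.

The first is at least $c_jv_j/2$. The second is at most $\|\phi_j'\|_\infty|B_j|+\eps_{j+1}\|\phi_j'\|_1\le2$ in absolute value.

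The third is zero if $r_0=0$, because $\phi_j$ is then supported to the right of $s_j$. Let $r_0>0$. Then $M$ is independent of $\sF_T$, and the same iteration shows that $Y$ is deterministic on $[0,T]$. Being a semimartingale, it has finite variation there. Also, $E_tX(u)=EX(u)$ for all $u$ and all $t\le T$.

On an attached interval of stage $i$, the increment of $M$ is independent of the past whenever the step is made. At time $u$ it has the law of
$$\eps_i\Big(2\mathcal N\big(\Gamma\sqrt{(u-e+\eta_i)/(e-u)}\big)-1\Big),$$
where $\Gamma$ is standard Gaussian with distribution function $\mathcal N$. For fixed $\Gamma$, this moves monotonically from $0$ to $\pm\eps_i$. Hence $Eg(M(u))$ has variation at most $\eps_i$ on that interval. It follows that $(EX)\bI_{[0,s_j)}$ has variation at most $C+\Lambda_j$, with $C$ independent of $j$. Convolution with $\lambda$ does not increase variation, so the third contribution is at most $C+\Lambda_j$ in absolute value.

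The fourth contribution is $-c_j\int\phi_j\,dH$, where
$$H:=\sum_\beta p_\beta F_\beta,\qquad p_\beta(t):=\bP(\tau_j=\beta\,|\,\sF_t),\qquad F_\beta:=\lambda\star\bI_{A_j\cap[\beta,\infty)},$$
and $\beta$ runs over the right endpoints. Write $dH=dK+dQ$, with $dK=\sum p_\beta\,dF_\beta$ and $Q$ a continuous martingale. By the definition of $v_j$, we have $\Var(F_\beta;U_j)\le v_j$. So $E\int_{U_j}|dK|\le v_j/j^2$. Since $0\le H\le1$, It\^{o}'s formula for $H^2$ gives $E\int_{U_j}d[Q]\le1+2v_j$. As $v_j\to\infty$, we obtain
$$E\Big|\int\phi_j\,dH\Big|\le v_j/j^2+\sqrt{1+2v_j}=o(v_j).$$

By \eqref{signal}, the last three contributions, divided by $c_jv_j$, tend to $0$ in probability, while $c_jv_j\to\infty$. Thus $\mathcal I_j\to\infty$ in probability, a contradiction.
\end{proof}

\begin{rmk}
Continuity of the density is not enough. For $0<\beta<\frac12$ and small $a>0$, the function
$$k(r)=\delta^{-1}\Big(1+a\sum_{j\ge0}2^{-\beta j}\cos(2\pi2^jr/\delta)\Big)$$
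is a positive $\beta$-H\"older probability density on $[0,\delta]$. Its Fourier transform is not $O(|\theta|^{-1/2})$, so Theorem \ref{counter} applies to it.
\end{rmk}

\section{The Critical Case}

In this section we prove the converse of Theorem \ref{counter} for scalar equations and piecewise monotone densities. We use the following condition.

$(H5)$ $\lambda$ has a piecewise monotone density $k$, and $\lambda(I)\le C|I|^{1/2}$ for all intervals $I$.

Under $(H5)$, each translated piece satisfies $k_0(u)\le C|u|^{-1/2}$. By \eqref{piece} and monotonicity,
\begin{equation}\label{kernel}
\|k_0(\cdot-h)-k_0\|_1\le C|h|^{1/2},\qquad\int_{|u|>R}|k_0(u-h)-k_0(u)|\,du\le\frac{C|h|}{\sqrt R}\quad(R\ge2|h|),
\end{equation}
and $|\hat k_0(\theta)|\le C|\theta|^{-1/2}$. Let $\sD:=\{2^{-j}:j\ge0\}$ and $\mu:=dt\otimes\bP$.

\subsection{Three lemmas}

The first lemma concerns the kernel alone.

\begin{lem}\label{square}
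Assume $(H5)$. Let $\phi$ be measurable and supported in $[0,T]$, with $|\phi|\le1$. Put $\Psi:=k*\phi$ and $\gamma_r(t):=r^{-1/2}|\Psi(t)-\Psi(t-r)|$. Then, uniformly in $\phi$ and $r\in\sD$,
$$\gamma_r\le C,\qquad\Big\|\Big(\sum_{r\in\sD}\gamma_r^2\Big)^{1/2}\Big\|_p\le C_p\quad(1<p<\infty).$$
\end{lem}

\begin{proof}
It suffices to treat one translated piece $k_0$. Put $K_r:=r^{-1/2}(k_0-k_0(\cdot-r))$. Then $\|K_r\|_1\le C$, which gives the first bound. Moreover,
$$\sum_r|\hat K_r(\theta)|^2\le C\sum_r\min\big(r|\theta|,(r|\theta|)^{-1}\big)\le C.$$
Using the first part of \eqref{kernel} for $r\ge|h|$ and the second for $r<|h|$, we also get
$$\sum_r\int_{|u|>4|h|}|K_r(u-h)-K_r(u)|\,du\le C\sum_r\min\big(|h|/r,r/|h|\big)^{1/2}\le C.$$
Thus convolution with the $\ell^2$-valued kernel $(K_r)$ is bounded on $L^2$ and satisfies H\"ormander's condition. By the vector-valued Calder\'on--Zygmund theorem \cite{BCP}, such an operator is bounded on $L^p$ for $1<p<\infty$.
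\end{proof}

The second lemma replaces a bound on the volatility of $Y$, which is not yet known to exist.

\begin{lem}\label{maximal}
Assume $(H1)$--$(H3)$ and $(H5)$, with $n=1$. Put $q_r(t):=r^{-1}E_t|\Delta_rY(t)|^2$ and $q^*:=\sup_{r\in\sD}q_r$. Then, for $r\in\sD$ and $K>0$,
$$\la|E_t\Delta_rY|\ra\le Cr^{9/10},\qquad\la q_r\ra\le C,\qquad\mu\{q^*>K\}\le C/K.$$
\end{lem}

\begin{proof}
We have $|\{k>s\}|\le Cs^{-2}$. Apply Lemma \ref{first} with $h=r$ and $k_1=k\wedge r^{-1/2}$. Since $\|k_1\|_2^2\le C\log(e/r)$ and $\|k_2\|_1\le C\sqrt r$, we obtain
$$\la|\Delta_rY|^2\ra+\la|\Delta_rX|^2\ra\le Cr\log(e/r)\le Cr^{9/10}.$$
By \eqref{dyadic} and the decay of $\hat\lambda$, it follows that $\int|\theta|^{9/5}\|\hat\Phi(\theta)\|^2d\theta<\infty$. Hence $\la|\Delta_r\Phi|^2\ra\le Cr^{9/5}$. The same bound holds for $\bar\Phi$, because \eqref{kernel} gives $\|\Delta_r\bar\Phi(t)\|\le C\sqrt r$ on the two boundary intervals of length $r$. Now
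\begin{equation}\label{drift}
E_t\Delta_rY=E_t\Delta_r\bar Y+E_t\Delta_r\bar\Phi,
\end{equation}
so $\la|E_t\Delta_rY|^2\ra\le Cr^{9/5}$ by \eqref{Ybar}. As $\Delta_rY$ vanishes outside $[-1,S]$, the first assertion follows.

The operators $P_rF(t):=E_tF(t+r)$ form a semigroup of positive contractions of $L^1(\mu)$ and $L^\infty(\mu)$, and $\la P_rF\ra=\la F\ra$. Expanding the square gives
$$q_{2r}=\tfrac12(q_r+P_rq_r)+e_r,\qquad e_r(t):=r^{-1}E_t\big[\Delta_rY(t)\,E_{t+r}\Delta_rY(t+r)\big].$$
By the Cauchy--Schwarz inequality, $\la|e_r|\ra\le Cr^{-1+9/20+9/10}\le Cr^{1/3}$. This is summable over $\sD$, so $\la q_r\ra\le C$.

For $s\le r$ in $\sD$, let $P_{r,s}:=\frac sr\sum_{0\le i<r/s}P_s^i$. Iterating the last identity, we find
$$q_r=P_{r,h}q_h+\sum_{s\in\sD,\ h\le s<r}P_{r,2s}e_s,\qquad h\le r,\ \ h,r\in\sD.$$
The maximal ergodic inequality for positive $L^1$--$L^\infty$ contractions \cite[Section 1.6]{Kr} states that $\mu\{\sup_rP_{r,s}|F|>K\}\le\la|F|\ra/K$. Apply it to $q_h$ at level $K/2$, and to $e_s$ at level $cs^{1/6}K$, where $c\sum_{s\in\sD}s^{1/6}=\frac12$. This gives $\mu\{\max_{r\ge h}q_r>K\}\le C/K$, uniformly in $h$. Let $h\to0$.
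\end{proof}

The third lemma is where we use that $g$ is a function of one real variable. It is in the spirit of Dorronsoro's square function estimate \cite{Do}, but the error is measured against an arbitrary, possibly singular, measure.

\begin{lem}\label{approx}
Let $g:\bR\to\bR$ be Lipschitz, and let $\nu$ be a finite measure on $\bR$ with finite second moment. There are $g_\circ\in C^2$, with $g_\circ'$ and $g_\circ''$ bounded, and $g_\eps\in C_c^2$ for $\eps\in2^{\bZ}$, such that $\|g_\eps'\|_\infty\le C\log(2+1/\eps)$ and
$$\sum_{\eps\in2^\bZ}\Big(\frac1\eps\int|g-g_\circ-g_\eps|^2d\nu+\eps\|g_\eps''\|_2^2\Big)<\infty.$$
\end{lem}

\begin{proof}
Adding a Gaussian measure, we may assume that $\nu$ charges every open interval. Take a compactly supported orthonormal wavelet $\psi$ of class $C^3$, with its scaling function. For a dyadic interval $J$ with left endpoint $y_J$ and $|J|\le1$, put $\psi_J(y):=|J|\psi((y-y_J)/|J|)$. Then
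$$g=g_\circ+\sum_Jc_J\psi_J,\qquad|c_J|\le C,$$
and the series converges uniformly. The scaling function part $g_\circ$ has bounded first and second derivatives, since $g$ is Lipschitz and constants are reproduced.

We use two consequences of the wavelet characterization of Sobolev spaces \cite[Chapter 6]{Me}. For finite sums, and for every unit dyadic interval $Q$,
\begin{equation}\label{wave}
\Big\|\sum b_J\psi_J''\Big\|_2^2\le C\sum\frac{b_J^2}{|J|},\qquad\int_Q\Big(\sum_Jc_J^2\bI_J\Big)^3dy\le C.
\end{equation}
The second bound is the characterization of $W^{1,6}$, applied to a cutoff of $g-g(y_Q)$.

Let $J^*$ be a fixed concentric dilate of $J$ containing $J$ and the support of $\psi_J$, and let $J^{**}$ be the concentric triple of $J^*$. If $|J'|\le|J|/2$ and $J'^*$ meets $J^*$, then $J'^{**}\subset J^{**}$. Define
$$\eps_J:=|J|^{3/2}\nu(J^{**})^{1/2},\qquad g_\eps:=\sum_{\eps_J>\eps}c_J\psi_J,\qquad\Xi:=\sum_Jc_J^2\big(|J|\,\nu(J^{**})\big)^{1/2}.$$
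The sum defining $g_\eps$ is finite and involves at most $C\log(2+1/\eps)$ generations. This gives the bound on $g_\eps'$.

We first show that $\Xi<\infty$. Let $m_Q$ be the Hardy--Littlewood maximal function of the restriction of $\nu$ to $Q^{**}$. Its weak type bound gives $\int_Qm_Q^{3/4}dy\le C\nu(Q^{**})^{3/4}$. By \eqref{wave} and H\"older's inequality, the terms of $\Xi$ with $J\subset Q$ add up to at most
$$C\int_Q\Big(\sum_Jc_J^2\bI_J\Big)m_Q^{1/2}\,dy\le C\nu(Q^{**})^{1/2}.$$
This is summable in $Q$, by the Cauchy--Schwarz inequality and the moment assumption.

By \eqref{wave},
$$\sum_\eps\eps\|g_\eps''\|_2^2\le C\sum_Jc_J^2\,\eps_J/|J|=C\,\Xi.$$
Finally, fix $y$ and put $u_J:=|c_J|\,|J|\,\eps_J^{-1/2}\bI_{J^*}(y)$. Expanding the square and summing in $\eps$, we get
$$\sum_\eps\frac1\eps|g-g_\circ-g_\eps|^2(y)\le C\sum_{J,J'}u_Ju_{J'}\Big(\frac{\eps_J\wedge\eps_{J'}}{\eps_J\vee\eps_{J'}}\Big)^{1/2}\le C\sum_Ju_J^2.$$
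For the last inequality, note that $u_J\ne0$ for boundedly many $J$ in each generation. Also, $\eps_{J'}\le(|J'|/|J|)^{3/2}\eps_J$ whenever $u_Ju_{J'}\ne0$ and $|J'|<|J|$. Since $\int\sum_Ju_J^2\,d\nu\le\Xi$, the proof is complete.
\end{proof}

\subsection{The exact condition}

\begin{thm}\label{main}
Let $n=1$, and suppose that $\lambda$ has a piecewise monotone density. The following are equivalent.

(i) For all data satisfying $(H1)$--$(H3)$ with $g$ autonomous, $Y$ is a semimartingale on $[0,T]$.

(ii) The square-root bound $(H4)$ holds.

(iii) $\lambda(I)\le C|I|^{1/2}$ for all intervals $I$.

\noindent When they hold, every solution in (i) is a quasimartingale.
\end{thm}

\begin{proof}
Theorem \ref{counter} shows that (i) implies (ii), and Lemma \ref{conseq} that (ii) implies (iii). Assume (iii), so that $(H5)$ holds, and let $g$ be autonomous. For $h\in\sD$, define the finite quantities
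$$V(h):=h^{-1}\la|E_t\Delta_hY|\ra,\qquad\ell(h):=1+\max_{r\in\sD,\ r\ge h}V(r).$$
We shall prove that
\begin{equation}\label{goal}
V(h)\le C\sqrt{\ell(h)},
\end{equation}
with $C$ independent of $h$. Fix $h$. In the sums below, $r$ runs over $\sD\cap[h,1)$.

\textbf{Step 1}. We decompose $V(h)$ into time scales. Let
$$\phi(t):=\sgn\big(E_t\Delta_h\Phi(t)\big)\bI_{[0,T-h]}(t),\qquad\Psi:=k*\phi,\qquad B(r):=r^{-1}\la\Psi\,\Delta_rg(Y)\ra.$$
The process $\Psi$ is bounded by $1$. It is adapted, because $k$ is supported in $[0,\delta]$. Lemma \ref{square} applies to each of its paths. By Fubini's theorem,
$$hB(h)=\la\phi\,\Delta_h\Phi\ra=\la\bI_{[0,T-h]}\,|E_t\Delta_h\Phi|\ra.$$
Thus \eqref{Ybar} and \eqref{drift} give $V(h)\le C+B(h)$. A change of variable shows that
$$B(r)-B(2r)=\frac1{2r}\big\la(\Psi(t)-\Psi(t-r))\,\Delta_rg(Y)\big\ra.$$
Since $\Psi$ is adapted and $|B(1)|\le C$, we obtain
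\begin{equation}\label{scales}
V(h)\le C+\sum_rr^{-1/2}\big\la\gamma_r\,|E_t\Delta_rg(Y)|\big\ra.
\end{equation}

\textbf{Step 2}. We prove a discrete substitute for the occupation time formula. For $F\in C^2$, let
$$R_r[F]:=\Delta_rF(Y)-F'(Y)\Delta_rY=|\Delta_rY|^2\int_0^1(1-s)F''(Y+s\Delta_rY)\,ds.$$
Let $F\in C_c^2$, and choose $\Theta$ with $\Theta'(y)=\int_{-\infty}^yF''(x)^2dx$. Then $0\le\Theta'\le\|F''\|_2^2$ and $R_r[\Theta]\ge0$. The Cauchy--Schwarz inequality gives
$$|E_tR_r[F]|^2\le r\,q_r\,E_tR_r[\Theta].$$
Moreover,
$$\la R_r[\Theta]\ra=rE\big[\Theta(Y(S))-\Theta(Y(0))\big]-\la\Theta'(Y)\,E_t\Delta_rY\ra\le Cr\,\ell(h)\|F''\|_2^2.$$
Hence, for every $K>0$,
\begin{equation}\label{occ}
\big\la|E_tR_r[F]|^2\bI_{\{q_r\le K\}}\big\ra\le CKr^2\ell(h)\|F''\|_2^2.
\end{equation}

\textbf{Step 3}. We approximate $g$ at a scale adapted to $q_r$. Apply Lemma \ref{approx} with
$$\nu(dy):=\int_{-1}^{S+1}\bP(Y(t)\in dy)\,dt,$$
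and put $w_\eps:=g-g_\circ-g_\eps$. Split $\bR\times\Omega$ into the sets
$$\sE_{r,0}:=\{q_r\le1\},\qquad\sE_{r,m}:=\{4^{m-1}<q_r\le4^m\},\quad m\ge1.$$
On $\sE_{r,m}$ we take $\eps=2^mr$ and write
$$E_t\Delta_rg(Y)=D_{r,m}+(g_\circ'+g_\eps')(Y)\,E_t\Delta_rY+E_tR_r[g_\circ],\qquad D_{r,m}:=E_t\Delta_rw_\eps(Y)+E_tR_r[g_\eps].$$
The two terms after $D_{r,m}$ are bounded, independently of $m$, by $C\log(2+1/r)|E_t\Delta_rY|+Crq_r$. By Lemmas \ref{square} and \ref{maximal}, their contribution to \eqref{scales} is at most
$$C\sum_rr^{-1/2}\big(r^{9/10}\log(2+1/r)+r\big)\le C.$$

For $D_{r,m}$, we have $\la|\Delta_rw_\eps(Y)|^2\ra\le4\int w_\eps^2\,d\nu$. Together with \eqref{occ} for $K=4^m$, this gives
$$r^{-1}\la D_{r,m}^2\bI_{\sE_{r,m}}\ra\le C\,2^m\ell(h)\Big(\frac1\eps\int w_\eps^2\,d\nu+\eps\|g_\eps''\|_2^2\Big).$$
For fixed $m$, different values of $r$ give different values of $\eps$. So Lemma \ref{approx} yields
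\begin{equation}\label{one}
\sum_rr^{-1}\la D_{r,m}^2\bI_{\sE_{r,m}}\ra\le C\,2^m\ell(h).
\end{equation}
For $m\ge1$, H\"older's inequality, Lemma \ref{square} with $p=8$, and Lemma \ref{maximal} give
\begin{equation}\label{two}
\sum_r\la\gamma_r^2\bI_{\sE_{r,m}}\ra\le\Big\la\Big(\sum_r\gamma_r^2\Big)^4\Big\ra^{1/4}\mu\{q^*>4^{m-1}\}^{3/4}\le C\,2^{-3m/2}.
\end{equation}
For $m=0$, the left side is at most $C$ by Lemma \ref{square} with $p=2$. By \eqref{one}, \eqref{two} and the Cauchy--Schwarz inequality,
$$\sum_{m\ge0}\sum_rr^{-1/2}\la\gamma_r|D_{r,m}|\bI_{\sE_{r,m}}\ra\le C\sqrt{\ell(h)}\sum_{m\ge0}2^{-m/4}.$$
This proves \eqref{goal}.

\textbf{Step 4}. The function $\ell$ is nonincreasing. Applying \eqref{goal} at every dyadic scale between $h$ and $1$, we get $\ell(h)\le1+C\sqrt{\ell(h)}$. Therefore $\sup_hV(h)<\infty$.

Since $Y$ is continuous in $L^2(\Omega)$, for $s<u$ we have
$$E_s[Y(u)-Y(s)]=\lim_{h\to0}\frac1h\int_s^uE_s\Delta_hY(t)\,dt\quad\text{in }L^1(\Omega).$$
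By Jensen's inequality, for every partition $(t_i)$ of $[0,S]$,
$$\sum_iE\big|E_{t_i}[Y(t_{i+1})-Y(t_i)]\big|\le\sup_{h\in\sD}V(h).$$
So $Y$ is a quasimartingale. An $L^1$-continuous quasimartingale has a c\`adl\`ag modification which is a difference of two supermartingales (Rao \cite{Ra}). This proves (i).
\end{proof}

\begin{rmk}
For a nonincreasing density, condition (iii) says that $k(r)=O(r^{-1/2})$ as $r\to0$. By Corollary \ref{L2}, the condition for time-dependent $g$ is $k\in L^2$. The density $c\,r^{-1/2}$ satisfies the first condition but not the second, so autonomy cannot be dropped from Theorem \ref{main}.
\end{rmk}

\begin{rmk}
For autonomous $g$, arbitrary $\lambda$ and any $n$, our results locate the threshold up to a logarithm. The decay $\hat\lambda(\theta)=O(|\theta|^{-1/2})$ is necessary by Section 4. The decay $\hat\lambda(\theta)=O(|\theta|^{-1/2}(\log|\theta|)^{-a})$ with $a>\frac12$ is sufficient by Theorem \ref{time}. We have not determined whether $(H4)$ is sufficient without piecewise monotonicity, or whether Theorem \ref{main} holds for $n\ge2$.
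\end{rmk}

\begin{thebibliography}{99}

\bibitem{Ag} N. Agram, \emph{Dynamic risk measure for BSVIE with jumps and semimartingale issues}, arXiv:1803.01238.

\bibitem{BR} A. Basse-O'Connor and J. Rosi\'nski, \emph{On infinitely divisible semimartingales}, arXiv:1404.7598.

\bibitem{BCP} A. Benedek, A. P. Calder\'on and R. Panzone, \emph{Convolution operators on Banach space valued functions}, Proc. Nat. Acad. Sci. U.S.A., 48 (1962), pp. 356--365.

\bibitem{Be} A. Beurling, \emph{On the spectral synthesis of bounded functions}, Acta Math., 81 (1949), pp. 225--238.

\bibitem{CJPS} E. \c{C}inlar, J. Jacod, P. Protter and M. J. Sharpe, \emph{Semimartingales and Markov processes}, Z. Wahrsch. Verw. Gebiete, 54 (1980), pp. 161--219.

\bibitem{Do} J. R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc., 95 (1985), pp. 21--31.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

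\bibitem{Kn} F. B. Knight, \emph{Foundations of the Prediction Process}, Oxford University Press, 1992.

\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{Lo} G. Lowther, \emph{Nondifferentiable functions of one-dimensional semimartingales}, Ann. Probab., 38 (2010), pp. 76--101.

\bibitem{Me} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.

\bibitem{Mi} T. Mizuhara, \emph{On Fourier multipliers of Lipschitz classes}, T\^ohoku Math. J., 24 (1972), pp. 263--268.

\bibitem{PP} E. Pardoux and S. Peng, \emph{Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), pp. 55--61.

\bibitem{PY} S. Peng and Z. Yang, \emph{Anticipated backward stochastic differential equations}, Ann. Probab., 37 (2009), pp. 877--902.

\bibitem{Ra} K. M. Rao, \emph{Quasi-martingales}, Math. Scand., 24 (1969), pp. 79--92.

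\bibitem{Wei1} W. Wei, \emph{Neutral backward stochastic functional differential equations and their application}, arXiv:1301.3081.

\bibitem{Wei2} W. Wei, \emph{Maximum principle for optimal control of neutral stochastic functional differential systems}, arXiv:1301.3086.

\end{thebibliography}

\end{document}
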